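# Counting Nearest Gcds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe the solution set of the nearest gcd problem for two coprime complex polynomials of degree $d\ge 2$, both measured by the 2-norm of their coefficients in one arbitrary basis. The common roots of the nearest pairs form either a finite set or exactly one circle of the Riemann sphere. Each circle comes from exactly one input, up to scaling and unitary mixing.

When the number of nearest pairs is finite, it is at most $(d-1)^2+1$, and it reaches $\frac38d^2-O(d)$ for specially built bases. For a generic basis this finite number is at most $4d$, whatever the input. For $d\ge30$, the value $4d$ is attained on a nonempty open set of bases.

## 1 Introduction

### 1.1 A counting problem

Throughout, $d\ge2$ and $\mathbf C_d[z]$ is the space of complex polynomials of degree at most $d$. A basis $\mathbf e=(e_0,\dots,e_d)$ defines the norm $\|\sum f_ke_k\|^2=\sum|f_k|^2$, and every Hermitian norm arises in this way. Roots are taken in the Riemann sphere $\mathbf P^1$, with $f(\infty)$ standing for the coefficient of $z^d$. A pair is *coprime* if it has no common root in $\mathbf P^1$. A line together with $\infty$ counts as a circle.

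A *nearest pair* to a coprime pair $(f,g)$ is a solution of

$$\min\big\{\|f-p\|^2+\|g-q\|^2\ :\ p,q\in\mathbf C_d[z]\text{ have a common root}\big\}.\tag{1}$$

As Karmarkar and Lakshman [9] showed, (1) is equivalent to minimizing

$$F(z)=\frac{N(z)}{D(z)},\qquad N=|f|^2+|g|^2,\qquad D=\sum_{k=0}^d|e_k|^2.\tag{2}$$

Indeed, the orthogonal projection of $(f,g)$ on the pairs vanishing at $a$ is

$$(f,g)-\frac{\sum_k\overline{e_k(a)}\,e_k}{D(a)}\,\big(f(a),g(a)\big),$$

at squared distance $F(a)$. The polynomials $\sum_k\overline{e_k(a)}e_k$ are pairwise non-proportional. So the nearest pairs are in bijection with the set $A_F\subset\mathbf P^1$ of global minima of $F$.

The certified bisection method of Chèze, Yakoubsohn, Galligo and Mourrain [3] is formulated for an arbitrary basis, and it seeks the whole of $A_F$. Its analysis assumes that each point of $A_F$ is *regular*, meaning that the Hessian of $F$ is invertible there. The cardinality $\sharp A_F$ is bounded in [3] only in terms of the solutions of (1) themselves. This raises the following question:

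*When is $A_F$ infinite, and how large can it be when it is finite?*

### 1.2 Our approach

With $\mu=\min F$, the set $A_F$ is the zero set of $H=N-\mu D$. As a function, $H$ is nonnegative. As a Hermitian form of size $d+1$, it has at least $d-1$ negative eigenvalues. We play these two properties against each other.

We write

1- $Z_H$ for the zero set of $H$ in $\mathbf P^1$;

2- $\nu(\mathbf e)$ for the largest finite value of $\sharp A_F$ over all coprime pairs;

3- $n$ for $\lfloor d/2\rfloor$.

**Theorem 1.1** *Let $d\ge2$.*

1- *For every basis and every coprime pair, $A_F$ is a finite set or a circle.*

2- *For every basis and every circle $C$, there is a coprime pair with $A_F=C$. It is unique up to multiplication of the vector $(f,g)$ by a positive scalar and a unitary $2\times2$ matrix.*

3- *For every basis, $d\le\nu(\mathbf e)\le(d-1)^2+1$.*

4- *There are a basis and a coprime pair for which $A_F$ consists of $n(3n+1)/2$ points, all regular.*

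5- *For all bases outside a proper real algebraic subset, $\nu(\mathbf e)\le4d$. If $d\ge30$, then $\nu(\mathbf e)=4d$ on a nonempty open set of bases.*

**Remark:**

1. Circles depend on three real parameters. Hence the coprime pairs with infinitely many nearest pairs form a set of real dimension $3+1+4=8$, for every degree and every basis.
2. For even $d$ we also obtain $\nu(\mathbf e)\le3n^2-2n+2$. Point 4 is then optimal within a factor of two.
3. The restriction to two polynomials matters. Point 1 fails for three, see Section 4.
4. The basis in point 4 is built for the purpose. We do not know whether $\nu(\mathbf e)$ grows linearly for the monomial basis.

### 1.3 Related work in the literature

#### 1.3.1 Optimization

The minimum of (2) is found through the critical points in [9], by semidefinite relaxation in [12], and by subdivision in [3] and its sequel [2]. To our knowledge, neither the inputs with infinitely many solutions nor the worst-case order of growth of the number of solutions had been determined.

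#### 1.3.2 Critical points of distance functions

The Euclidean distance degree [6] counts complex critical points for generic data; see [10] for recent results on discriminants. It does not say how many critical points can tie for the minimum. For generic hypersurfaces, ties are controlled by transversality, see Yomdin [13]. Point 5 is in the same spirit, but our hypersurface is fixed and singular, and only the norm varies.

#### 1.3.3 Real zeros of nonnegative polynomials

The number of isolated zeros of a nonnegative polynomial is studied by Choi, Lam and Reznick [4] and by Brugallé, Degtyarev, Itenberg and Mangolte [1]. Once we know that the curve $H=0$ is reduced, our quadratic upper bounds follow from the genus formula and from [1]. Perturbing a multiple curve to create many zeros is a classical device in this subject. The new difficulty in point 4 is to do so with only two positive eigenvalues.

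#### 1.3.4 Hermitian forms and Fejér–Riesz factorization

We use the standard dictionary between real polynomials and Hermitian forms, as in D'Angelo and Lebl [5]. The Fejér–Riesz theorem matches the values of $D$ on a circle with one square $|f|^2$. Point 2 is a second-order analogue: two squares match both the values and the normal derivative. Our existence proof is modelled on the extremal characterization of the outer factor, for which see [7, 11].

## 2 The signature method

### 2.1 Principles

Let $\mathcal H_d$ be the real vector space, of dimension $(d+1)^2$, of the polynomials

$$H(z,w)=\sum_{j,k=0}^dh_{jk}z^j\bar w^k,\qquad h_{kj}=\overline{h_{jk}}.$$

The real function $H(z)=H(z,z)$ determines $H$. We attach to $H$ a Hermitian form on the dual space $\mathbf C_d[z]^*$:

$$H[\lambda,\lambda']=\sum h_{jk}\,\lambda(z^j)\,\overline{\lambda'(z^k)},\qquad H[\lambda]=H[\lambda,\lambda].$$

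For instance, $|f|^2[\lambda]=|\lambda(f)|^2$. Let $\delta_a$ be evaluation at $a$, and for finite $a$ let $\delta_a^{(r)}$ be evaluation of the $r$-th derivative. Then

$$H[\delta_b,\delta_a]=H(b,a),\qquad H[\delta_a^{(r)},\delta_a^{(s)}]=\partial_z^r\partial_{\bar z}^sH(a).$$

The symbols $\ge,>$ refer to values on $\mathbf P^1$, and $\succeq,\succ$ refer to forms. The denominators in (2) are exactly the $D\succ0$. A Möbius change of variable acts linearly on $\mathbf C_d[z]$ and preserves all these notions.

We will use Finsler's lemma, which follows from compactness of the unit sphere: if $R\succeq0$ and $K$ is negative definite on the kernel of $R$, then $tR-K\succ0$ for large $t$.

**Definition 2.1** *A polynomial $H\in\mathcal H_d$ is admissible if its form is negative definite on some subspace of codimension two.*

An admissible form cannot be positive semidefinite on a subspace of dimension three.

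**Proposition 2.2** *For any basis and any coprime pair, $H=N-\mu D$ is admissible and nonnegative, and $Z_H=A_F$. Conversely, every admissible $H\ge0$ with $Z_H\neq\emptyset$ arises in this way, with $\mu=1$.*

Proof. Coprimality implies that $\mu>0$ and that $f,g$ are independent. On the subspace

$$W_{f,g}=\{\lambda:\lambda(f)=\lambda(g)=0\},$$

the form $H$ equals $-\mu D$, so $H$ is admissible.

Conversely, every subspace of codimension two is some $W_{f,g}$. If $H$ is negative definite on it, Finsler's lemma lets us scale $(f,g)$ so that $D:=|f|^2+|g|^2-H\succ0$. Then $F=1+H/D$ has minimum $1$. In particular the pair is coprime. □

At a point of $A_F$, the Hessians of $F$ and $H$ are positive multiples of each other. The following lemma is the main tool.

**Lemma 2.3** *Let $H\ge0$ be admissible, and let $a\in Z_H$ be finite.*

1- *We have $\partial_z\partial_{\bar z}H(a)>0$.*

2- *No point $b\ne a$ of $\mathbf P^1$ satisfies $H[\delta_b,\delta_a]=H[\delta_b,\delta_a']=0$.*

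Proof. Since $a$ is a zero and a minimum, $H[\delta_a]=H[\delta_a',\delta_a]=0$ and $H[\delta_a']\ge0$.

Suppose that $H[\delta'_a]=0$. The Hessian at $a$ is then positive semidefinite with trace zero, so it vanishes. As $H\ge0$, the cubic Taylor terms vanish too, and the quartic part is nonnegative. Averaging the quartic part over a circle gives $H[\delta_a'']\ge0$. So the Gram matrix of $\delta_a,\delta'_a,\delta''_a$ is diagonal with nonnegative entries. These three functionals are independent because $d\ge2$, and this contradicts admissibility.

If $b$ were as in point 2, the independent functionals $\delta_a,\delta_a',\delta_b$ would likewise have a diagonal Gram matrix with nonnegative entries. □

### 2.2 Multiple components

Put $u=\bar w$ and view $H$ as a form of bidegree $(d,d)$ in $(z,u)$. It defines a complex curve $X_H\subset\mathbf P^1\times\mathbf P^1$. The involution $P^*(z,u)=\overline{P(\bar u,\bar z)}$ fixes $H$. If $H\ge0$, each $a\in Z_H$ gives a singular point $(a,\bar a)$ of $X_H$. The circles are the zero sets of the indefinite elements $\Gamma\in\mathcal H_1$.

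**Proposition 2.4** *Let $H\ge0$ be admissible, with $Z_H\ne\emptyset$. Exactly one of the following holds.*

1- *The curve $X_H$ is reduced and $Z_H$ is finite.*

2- *We have $H=\Gamma^2Q$, where $\Gamma$ is the equation of a circle and $Q\in\mathcal H_{d-2}$ is positive on $\mathbf P^1$.*

Proof. A reduced curve has finitely many singular points, which gives the first case. Otherwise $H=P^2Q$ with $P$ irreducible. Replacing $P$ by $P^*$ if necessary, we may assume that $P$ has degree $m\ge1$ in $z$. Choose the coordinate so that $\infty\notin Z_H$, and let $a$ be any point of $Z_H$.

If $P(b,\bar a)=0$, then $H$ and $\partial_uH$ vanish at $(b,\bar a)$, so $b=a$ by Lemma 2.3. Hence $P(z,\bar a)=c(z-a)^m$ with $c\ne0$. In particular $P(a,\bar a)=0$, and at this point Lemma 2.3 gives

$$0<\partial_z\partial_uH=2\,Q\,\partial_zP\,\partial_uP.$$

Therefore $Q(a,\bar a)\neq0$, $m=1$, and $P$ has positive degree in $u$. The same argument applied to $P^*$ shows that this degree is $1$.

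The irreducible form $P^*$ divides $H$ and vanishes at $(a,\bar a)$, so it does not divide $Q$. Thus $P^*$ is proportional to $P$, and after scaling $P=\Gamma\in\mathcal H_1$. The form $\Gamma$ is nondegenerate because $P$ is irreducible, and it has the isotropic vector $\delta_a$. So it is indefinite.

We have shown that $Q$ vanishes at no point of $Z_H$. It therefore has no zero on $\mathbf P^1$, and it is positive because $H\ge0$. □

### 2.3 The pair attached to a circle

**Theorem 2.5** *Let $D\in\mathcal H_d$ with $D\succ0$, and let $C$ be a circle with equation $\Gamma$. There is exactly one $N\in\mathcal H_d$ of the form $|f|^2+|g|^2$ such that*

$$N\ge D\ \text{ on }\mathbf P^1,\qquad N=D\ \text{ on }C.$$

*It satisfies $N-D=\Gamma^2Q$ with $Q>0$. Moreover, $N\ge M$ for every $M\succeq0$ in $D+\Gamma^2\mathcal H_{d-2}$.*

Proof. We may assume that $\Gamma=1-|z|^2$.

*Existence.* Consider the closed set

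$$\mathcal K=\{Q\in\mathcal H_{d-2}:\ Q\succeq0,\ \ D+\Gamma^2Q\succeq0\},$$

which contains $0$. The trace of a coefficient matrix is the mean of the polynomial on the unit circle. So $D+\Gamma^2Q$ has constant trace, and $\mathcal K$ is compact.

Choose $Q\in\mathcal K$ of largest trace. Write $N=D+\Gamma^2Q=\sum_{j=1}^r|f_j|^2$ with independent $f_j$. If $r\ge3$, the span of the $f_j$ contains a nonzero polynomial vanishing at $0$ and $\infty$. Write it as $zh$, with $h\in\mathbf C_{d-2}[z]$. For small $t>0$ we have $N-2t|zh|^2\succeq0$, and hence

$$N+t\,\Gamma^2|h|^2=\big(N-2t|zh|^2\big)+t|h|^2+t|z^2h|^2\succeq0.$$

Then $Q+t|h|^2$ belongs to $\mathcal K$ and has larger trace, a contradiction. Thus $r\le2$. Since $Q\succeq0$, we have $N\ge D$, with equality on $C$.

*Maximality.* Let $N$ be any solution. Its pair is coprime because $N\ge D>0$. By Propositions 2.2 and 2.4, $N-D=\Gamma^2Q$ with $Q>0$. Let $M=D+\Gamma^2Q'\succeq0$. For $0\le t<1$ we have $(1-t)D+tM\succ0$, so

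$$H_t=N-(1-t)D-tM=\Gamma^2(Q-tQ')$$

is admissible. Suppose that $Q-tQ'$ has a zero for some $t\in[0,1)$, and take the first such $t$. Then $H_t\ge0$, and Proposition 2.4 gives $Q-tQ'>0$, which is absurd. Hence $Q\ge Q'$, that is, $N\ge M$.

*Uniqueness.* By maximality, each of two solutions dominates the other. □

**Corollary 2.6** *For every basis, any $d$ distinct points of a circle form the set $A_F$ of some coprime pair.*

Proof. Let $h\in\mathbf C_d[z]$ have these points as its roots. Theorem 2.5 applied to $D+|h|^2$ gives $N-D=|h|^2+\Gamma^2Q$ with $Q>0$. □

## 3 Analysis of the finite case

### 3.1 Upper bounds

In the next two statements, $H\ge0$ is admissible and $Z_H$ is finite and nonempty. So $X_H$ is reduced, by Proposition 2.4.

**Proposition 3.1** *We have $\sharp Z_H\le(d-1)^2+1$. If $d=2n$, we also have $\sharp Z_H\le3n^2-2n+2$.*

Proof. Split $H$ into Hermitian factors, each either irreducible or of the form $PP^*$ with $P,P^*$ irreducible and non-proportional. Each factor has finitely many zeros on the sphere, hence a constant sign. Its zeros are therefore singular points of its curve.

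An irreducible factor of bidegree $(m,m)$ has at most $(m-1)^2$ singular points, by the genus formula. If $P$ has bidegree $(r,s)$ with $r+s=m$, then $PP^*$ has at most $r^2+s^2$ zeros, by Bézout's theorem. This is at most $(m-1)^2+1$, since $rs=0$ forces $m=1$. The function $(m-1)^2+1$ is superadditive on positive integers, which gives the first bound.

For the second bound we use [1, Corollary 2.6]. Let $S$ be a simply connected smooth real projective surface with nonempty connected real part. Let $X\subset S$ be an ample reduced real curve of class $2e$ with finitely many real points. That result states that

$$2\,\sharp\mathbf RX\le3e^2-e\cdot c_1(S)+h^{1,1}(S)+\chi(\mathbf RS).$$

Here $S=\mathbf P^1\times\mathbf P^1$, its real part is a sphere, and $e=(n,n)$. The right side equals $6n^2-4n+4$. □

The following lemma is the classical independence of the adjoint conditions.

**Lemma 3.2** *The evaluation map $\mathcal H_d\to\mathbf R^{Z_H}$ is onto.*

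Proof. Let $\pi:\tilde X\to X=X_H$ be the normalization and $\mathfrak c\subset\mathcal O_X$ the conductor ideal. The zeros of $\mathfrak c$ are the singular points of $X$. We have $\omega_X=\mathcal O_X(d-2,d-2)$, and duality for finite maps [8, Ex. III.7.2] gives $\pi_*\omega_{\tilde X}=\mathfrak c\,\omega_X$. Hence

$$H^1\big(X,\mathfrak c(d,d)\big)=H^1\big(\tilde X,\omega_{\tilde X}\otimes\pi^*\mathcal O(2,2)\big)=0,$$

because $\pi^*\mathcal O(2,2)$ has positive degree on each component. So the sections of $\mathcal O_X(d,d)$ take arbitrary values at the singular points. They lift to forms of bidegree $(d,d)$, since $H^1(\mathbf P^1\times\mathbf P^1,\mathcal O)=0$. For real values at the points $(a,\bar a)$, replace such a form $P$ by $(P+P^*)/2$. □

**Proposition 3.3** *The bases with $\nu(\mathbf e)>4d$ lie in a proper real algebraic subset.*

Proof. Let $\Sigma$ be the set of admissible $H\ge0$ with $4d<\sharp Z_H\le(d-1)^2+1$. It is semialgebraic. If it is nonempty, choose in it a smooth manifold of dimension $\dim\Sigma$ and a point $H$ of that manifold.

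For a smooth path $H_t$ in the manifold with $H_0=H$, and for $a\in Z_H$, the function $t\mapsto H_t(a)$ has a minimum at $0$. So every tangent vector at $H$ vanishes on $Z_H$. By Lemma 3.2, $\dim\Sigma<(d+1)^2-4d$.

The set $\mathcal N$ of positive semidefinite forms of rank two has dimension $4(d+1)-4=4d$. If $\nu(\mathbf e)>4d$, scale a pair attaining $\nu(\mathbf e)$ so that $\mu=1$. Then $D=N-H$ belongs to the semialgebraic set $\mathcal N-\Sigma$, whose dimension is less than $(d+1)^2$. This set lies in a real hypersurface of $\mathcal H_d$. Finally, the map $\mathbf e\mapsto D$ is a real polynomial map with open image. □

### 3.2 Construction of many global minima

We perturb the square of a lemniscate made of $n$ small ovals, so that the $j$-th oval breaks into

$$k_j=2n+1-j$$

zeros. Note that $\sum_{j=1}^nk_j=n(3n+1)/2$. The ovals surround points $a_1,\dots,a_n$, and we put $h=\prod_j(z-a_j)$.

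**Lemma 3.4**

1- *Let $a_1,\dots,a_n\in\mathbf C$ be distinct. For $K\in\mathcal H_{2n}$, the Taylor coefficients of orders $0,\dots,k_j$ of $K(\cdot,a_j)$ at $a_j$ can be prescribed for all $j$ at once, provided that those of order $0$ are real.*

2- *There are points with $|a_1|>\dots>|a_n|>0$ and a form $K_0\in\mathcal H_{2n}$, negative definite on $\{\lambda:\lambda(1)=0\}$, such that each $K_0(\cdot,a_j)$ vanishes at $a_j$ to order exactly $k_j$.*

Proof. The $\delta_{a_j}$ are part of a basis of $\mathbf C_{2n}[z]^*$. By filling in a Hermitian matrix in this basis, we see that polynomials $B_1,\dots,B_n\in\mathbf C_{2n}[z]$ have the form $B_j=K(\cdot,a_j)$ if and only if

$$B_j(a_l)=\overline{B_l(a_j)}\qquad(l\le j).\tag{3}$$

For point 1, choose $B_1,B_2,\dots$ in turn. The polynomial $B_j$ must meet $k_j+1$ Taylor conditions and the $j-1$ conditions (3) with $l<j$. These are $2n+1$ Hermite interpolation conditions, so they can be met.

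For point 2, choose $a_1,B_1,a_2,B_2,\dots$ in turn. Take $a_j\ne0$ smaller in modulus than its predecessors, and so small that $|B_l(a_j)-1|<1/n$ for all $l<j$. Then define $B_j$ by $2n+1$ conditions: it vanishes at $a_j$ to order at least $k_j$, it satisfies (3) for $l<j$, and $B_j(0)=1$. The last condition makes the later choices of points possible.

Let $K$ correspond to these $B_j$. The matrix $K(a_j,a_l)$ has zero diagonal, and its other entries are within $1/n$ of $1$. For $\lambda=\sum x_j\delta_{a_j}$ with $\lambda(1)=\sum x_j=0$, it follows that

$$K[\lambda]\le-\sum|x_j|^2+\frac{n-1}{n}\sum|x_j|^2=-\frac1n\sum|x_j|^2.$$

The form $R=\sum_{m=0}^n|z^mh|^2$ is positive semidefinite, and its kernel is the span of the $\delta_{a_j}$. By Finsler's lemma, $K-tR$ is negative definite on $\{\lambda(1)=0\}$ for large $t$. It has the same $B_j$ as $K$. By point 1, a small perturbation makes the orders of vanishing exactly $k_j$. □

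Fix these $a_j$ and $K_0$. Let $z_j(\zeta)$ be the local inverse of $h$ with $z_j(0)=a_j$. For small $\rho>0$, the lemniscate $|h|=\rho$ consists of the $n$ ovals $z_j(\rho e^{i\theta})$.

For a Hermitian polynomial $K$ of bidegree at most $(d,d)$, expand $K(z_j(\zeta))=\sum\kappa_{rs}\zeta^r\bar\zeta^s$. This gives the Fourier series

$$K\big(z_j(\rho e^{i\theta})\big)=\sum_{m\in\mathbf Z}\rho^{|m|}\,c_{j,m}(\rho,K)\,e^{im\theta},\tag{4}$$

where $c_{j,m}=\sum_{s\ge0}\kappa_{m+s,s}\rho^{2s}$ for $m\ge0$ and $c_{j,-m}=\overline{c_{j,m}}$. The numbers $c_{j,m}(0,K)$, $m\ge0$, are the Taylor coefficients of $K(z_j(\zeta),a_j)$. By Cauchy's estimates, for each fixed $k$ the part of (4) with $|m|\ge k$ is $O(\rho^k)$ in the $C^2$ norm, uniformly for bounded $K$.

**Proposition 3.5** *There is an admissible $H\ge0$ in $\mathcal H_d$ with exactly $n(3n+1)/2$ zeros, all with positive definite Hessian.*

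Proof. *Step 1: a model.* Put $b_j=c_{j,k_j}(0,K_0)\ne0$. The function $2|b_j|+2\,\mathrm{Re}(b_je^{ik_j\theta})$ is nonnegative and has $k_j$ equally spaced double zeros $\theta_{jl}$. For real parameters $\tau=(\tau_{jl})$, set

$$T_{j,\tau}(\theta)=2|b_j|+2\,\mathrm{Re}(b_je^{ik_j\theta})+\sum_{l=1}^{k_j}\tau_{jl}\left(\frac{\sin\big(k_j(\theta-\theta_{jl})/2\big)}{k_j\sin\big((\theta-\theta_{jl})/2\big)}\right)^2.$$

The added Fejér kernels have degree $k_j-1$, and $\theta_{jl}$ is a critical point of $T_{j,\tau}$ with value $\tau_{jl}$.

Consider $\Phi_{j,\tau}(s,\theta)=s^2+T_{j,\tau}(\theta)$ on the cylinder $|s|\le1$. Choose small disjoint closed discs $\Delta_{jl}$ centered at $(0,\theta_{jl})$, and then $\eta>0$, so that for all $\tau$ in the cube $\max|\tau_{jl}|\le\eta$:

(a) the Hessian of $\Phi_{j,\tau}$ is positive definite on each $\Delta_{jl}$;

(b) $\Phi_{j,\tau}>0$ outside the interiors of these discs;

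(c) $T_{j,\tau}>-1/2$.

The minimum of $\Phi_{j,\tau}$ on $\Delta_{jl}$ is then $\tau_{jl}$. All estimates below are uniform for $\tau$ in the cube.

*Step 2: the model on the ovals.* Consider the real linear map

$$L_\rho:\mathcal H_{2n}\to\prod_j(\mathbf R\times\mathbf C^{k_j}),\qquad K\mapsto\big(c_{j,m}(\rho,K)\big)_{0\le m\le k_j}.$$

It tends to $L_0$ as $\rho\to0$, and $L_0$ is onto by Lemma 3.4. So for small $\rho$ it has a uniformly bounded linear right inverse $S_\rho$. Let $y$ have the coordinates $\rho^{k_j-m}\widehat T_{j,\tau}(m)$, where the hat denotes Fourier coefficients, and put

$$K_{\rho,\tau}=K_0+S_\rho(y-L_\rho K_0).$$

As $\rho\to0$ we have $y\to L_0K_0$, so $K_{\rho,\tau}\to K_0$. Hence $K_{\rho,\tau}$ is negative definite on $\{\lambda(1)=0\}$ for small $\rho$. Since $L_\rho K_{\rho,\tau}=y$, formula (4) gives

$$\rho^{-k_j}K_{\rho,\tau}\big(z_j(\rho e^{i\theta})\big)=T_{j,\tau}(\theta)+O(\rho)\quad\text{in the }C^2\text{ norm}.\tag{5}$$

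*Step 3: the perturbed square.* For $\epsilon>0$, put

$$H_\tau=(|h|^2-\rho^2)^2+\epsilon K_{\rho,\tau}\in\mathcal H_{2n}.$$

On $W_{1,h^2}$ its form is $-2\rho^2|\lambda(h)|^2+\epsilon K_{\rho,\tau}[\lambda]$, which is negative definite. So $H_\tau$ is admissible in $\mathcal H_{2n}$.

Near the $j$-th oval, use the coordinates $(s,\theta)$ defined by

$$|h|^2=\rho^2+s\sqrt{\epsilon\rho^{k_j}},\qquad\theta=\arg h.$$

Then $\Psi_{j,\tau}:=H_\tau/(\epsilon\rho^{k_j})=s^2+\rho^{-k_j}K_{\rho,\tau}$. Take $\rho$ small, and then $\epsilon$ small. By (5), $\Psi_{j,\tau}$ is as close as we wish to $\Phi_{j,\tau}$ in the $C^2$ norm on the annulus $|s|\le1$. So it satisfies (a) and (b), and its minimum $m_{jl}(\tau)$ on $\Delta_{jl}$ satisfies

$$|m_{jl}(\tau)-\tau_{jl}|<\eta.\tag{6}$$

We check positivity outside the annuli. By (c) and (5), $K_{\rho,\tau}>-\rho^{k_j}$ on a neighborhood of the $j$-th oval that does not depend on $\epsilon$. In this neighborhood, $H_\tau>0$ wherever $|s|\ge1$. On the compact complement of these neighborhoods in $\mathbf P^1$, the term $(|h|^2-\rho^2)^2$ is positive. So $H_\tau>0$ there for small $\epsilon$.

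*Step 4: odd degree.* If $d=2n+1$, Finsler's lemma and compactness of the cube give $t>0$ such that $D_\tau=t^2+|th^2|^2-H_\tau\succ0$ in $\mathcal H_{2n}$ for all $\tau$. Replace $H_\tau$ by

$$|t+\sigma z^d|^2+|th^2|^2-\Big(D_\tau+\tfrac12\sigma^2|z|^{2d}\Big)=H_\tau+2t\sigma\,\mathrm{Re}\,z^d+\tfrac12\sigma^2|z|^{2d}.$$

For $\sigma>0$ this polynomial is admissible in $\mathcal H_d$ and positive at $\infty$. Outside the annuli the old $H_\tau$ is at least $c(1+|z|^2)^{2n}$ for some $c>0$, and $d\le4n$. So for small $\sigma$ positivity persists there. Properties (a), (b) and (6) persist on the annuli.

*Step 5: exact ties.* By (6), the continuous map $\tau\mapsto\tau-m(\tau)$ sends the cube into itself. Brouwer's theorem gives a $\tau$ with $m(\tau)=0$. Then $H=H_\tau$ is nonnegative, has exactly one zero in each $\Delta_{jl}$, and has no other zero. Its Hessians at these zeros are positive definite by (a). □

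### 3.3 Persistence of $4d$ global minima

We now show that $4d$ of these ties can be restored after any small change of the basis, by moving the pair.

**Lemma 3.6** *If $d\ge30$, the polynomial $H$ of Proposition 3.5 can be chosen so that no nonzero element of*

$$\mathcal T=\{\mathrm{Re}(p+\bar z^dq):p,q\in\mathbf C_d[z]\}$$

*vanishes on $Z_H$.*

Proof. The space $\mathcal T$ consists of the forms that vanish identically on $W_{1,z^d}$. Its dimension is $4d$, and its elements have rank at most four.

Suppose that the lemma is false. Run the construction along a sequence $\rho\to0$, with $\epsilon\le\rho^{4n}$. We get $U_\rho\in\mathcal T$ of norm one vanishing on the corresponding zero sets, and we may assume that $U_\rho\to U\ne0$.

The zeros satisfy $\big||h|-\rho\big|\le\sqrt\epsilon\le\rho^{2n}$. Hence $U_\rho=O(\rho^{2n})$ at $k_j$ points of the $j$-th oval. Their angles lie in fixed disjoint closed arcs, so we may assume that they converge to $k_j$ distinct limits.

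Put $r_j=\lceil k_j/2\rceil\le n$. We claim that $U(\cdot,a_j)$ vanishes at $a_j$ to order at least $r_j$. Otherwise

$$\max_{0\le m<r_j}\rho^m|c_{j,m}(\rho,U_\rho)|\ge c\,\rho^{r_j-1}$$

for some $c>0$ and all small $\rho$. Divide the series (4) of $U_\rho$ by this maximum and pass to a convergent subsequence. The limit is a nonzero trigonometric polynomial of degree at most $r_j-1$ with $k_j\ge2r_j-1$ zeros. This is impossible, which proves the claim.

Next, $U(\cdot,a_j)$ is identically zero for at most one $j$. Indeed, for $j\ne l$ we have $a_j^d\ne a_l^d$, so $\delta_{a_j}$, $\delta_{a_l}$ and $W_{1,z^d}$ span the dual space. If both functionals were in the kernel of $U$, we would get $U=0$.

All the $U(\cdot,a_j)$ lie in one four-dimensional subspace of $\mathbf C_d[z]$. Its Wronskian is a nonzero polynomial of degree at most $4(d-3)\le8(n-1)$. It vanishes at $a_j$ to order at least $r_j-3$ whenever $U(\cdot,a_j)\ne0$. Since $k_1$ is the largest of the $k_j$, we obtain

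$$8(n-1)\ge\sum_{j=2}^n\Big(\frac{k_j}2-3\Big)=\frac34(n-1)(n-4).$$

This forces $n\le14$, whereas $n\ge15$. □

**Proposition 3.7** *If $d\ge30$, there is a nonempty open set of bases each of which admits a coprime pair with exactly $4d$ global minima, all regular.*

Proof. Take $H$ as in Lemma 3.6 and put $Z=Z_H$. The real linear map

$$(p,q)\mapsto\big(\mathrm{Re}(\bar fp+\bar gq)(a)\big)_{a\in Z}\tag{7}$$

has rank $4d$ when $(f,g)=(1,z^d)$. So one of its minors of size $4d$ is a nonzero real polynomial in $(f,g)$. The pairs with $D:=|f|^2+|g|^2-H\succ0$ form a nonempty open set, and we choose one at which this minor is nonzero. There is then a subset $Z'\subset Z$ of $4d$ points such that the components of (7) indexed by $Z'$ map onto $\mathbf R^{Z'}$.

For $\tilde H$ near $H$, each $a\in Z$ continues to a nondegenerate local minimum. Its value $m_a(\tilde H)$ is the minimum of $\tilde H$ on a small fixed disc around $a$, on which $\tilde H$ is strictly convex. Outside these discs, $\tilde H>0$. The function $m_a$ is smooth, and its differential at $H$ is evaluation at $a$.

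By Lemma 3.2, the map $(m_a)_{a\in Z}$ is a submersion at $H$. So there is $D_1\succ0$, as close to $D$ as we wish, with

$$m_a(N-D_1)=0\quad(a\in Z'),\qquad m_a(N-D_1)>0\quad(a\in Z\setminus Z').$$

If $D_1$ is close enough, the differential of $(m_a)_{a\in Z'}$ with respect to $(f,g)$ is still onto. By the implicit function theorem, for every denominator near $D_1$ some pair near $(f,g)$ satisfies the same equalities and inequalities. For this pair, $\min F=1$ and $A_F$ consists of $4d$ regular points. □

### 3.4 Proof of Theorem 1.1

Point 1 follows from Propositions 2.2 and 2.4.

For point 2, scale the pair so that $\mu=1$. Theorem 2.5 gives exactly one $N$ with $A_F=C$. A positive semidefinite form of rank two determines $(f,g)$ up to a unitary matrix.

Point 3 combines Corollary 2.6 and Proposition 3.1. Point 4 follows from Proposition 3.5 and the converse part of Proposition 2.2.

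The first assertion of point 5 is Proposition 3.3. For the second, remove its algebraic subset from the open set of Proposition 3.7. □

## 4 Examples

**Weighted monomial bases.** Let $D=\sum w_k|z|^{2k}$ with $w_k>0$. The inequality of arithmetic and geometric means gives

$$|z|^{2k}\le\Big(1-\frac kd\Big)r^{2k}+\frac kd\,r^{2k-2d}|z|^{2d},$$

with equality on $|z|=r$. Summing with the weights $w_k$, we see that the pair attached to this circle has the form $(\alpha,\beta z^d)$. By Theorem 1.1, these pairs and their unitary transforms are the only ones for which $A_F$ is a circle centered at $0$.

**Real bases.** Infinite sets of solutions also occur without rotational symmetry. Let the $e_k$ be real and let $C=\mathbf R\cup\{\infty\}$. Uniqueness in Theorem 2.5 gives $N(\bar z)=N(z)$, so we may take $f,g$ real.

For non-real $a$, we have $H[\delta_a,\delta_{\bar a}]=0$, so $H=N-D$ is positive definite on the span of $\delta_a,\delta_{\bar a}$. This span therefore meets $W_{f,g}$ only in $0$, which means that $\mathrm{Im}(f\bar g)(a)\ne0$. After changing the sign of $g$ if needed, $|f+ig|>|f-ig|$ in the lower half-plane. So $f+ig$ has no root there, and $|f+ig|^2=D$ on $\mathbf R$. These two facts determine $f+ig$ up to a unimodular constant.

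For the monomial basis we find

$$f+ig=\prod_{k=1}^d\big(z-e^{i\pi k/(d+1)}\big).$$

Every real number is the common root of a nearest pair to $(f,g)$. In degree two, up to the sign of $g$,

$$f=z^2-1,\qquad g=\sqrt3\,z,\qquad F=1+\frac{4(\mathrm{Im}\,z)^2}{1+|z|^2+|z|^4}.$$

**Three polynomials.** Take the monomial basis in degree four and the triple $(\sqrt{24},\ \sqrt{53}\,z^2,\ \sqrt{24}\,z^4)$. The sum $N$ of the three squared moduli satisfies

$$N-20D=\big(2|z|^4-5|z|^2+2\big)^2.$$

The nearest common roots fill the two circles $|z|^2=2$ and $|z|^2=1/2$. So point 1 of Theorem 1.1 does not extend to three polynomials.
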